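\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ep}{\varepsilon}
\newcommand{\De}{\Delta}
\newcommand{\de}{\delta}
\newcommand{\si}{\sigma}
\newcommand{\om}{\omega}
\newcommand{\ga}{\gamma}
\newcommand{\bA}{\mathbf A}
\newcommand{\bD}{\mathbf D}
\newcommand{\bG}{\mathbf G}
\newcommand{\bH}{\mathbf H}
\newcommand{\bP}{\mathbf P}
\newcommand{\bU}{\mathbf U}
\newcommand{\bW}{\mathbf W}
\newcommand{\bX}{\mathbf X}
\newcommand{\ba}{\mathbf a}
\newcommand{\bx}{\mathbf x}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}

\begin{document}

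\title[Convergence rates without independence]{On the Rate of Convergence to the Semicircular Law without Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove a Berry--Esseen inequality for the empirical spectral distribution of a Hermitian random matrix with square integrable, possibly dependent, entries. The bound involves only conditional moments, of order at most two, of quadratic forms in each column given the preceding corner of the matrix. Suppose in particular that the entries, read column by column, are martingale differences with bounded conditional $p$-th moments and with conditional variance one off the diagonal. Then the Kolmogorov distance $\De_n$ to the semicircular law is $O_p(n^{1-p/2})$ for $2<p<4$ and $O_p(n^{-1}\log n)$ for $p=4$, and neither rate can be improved. If $p=4$ and the entries are real, then $n\De_n/\log n\to\sqrt2/\pi$ in probability.
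\end{abstract}

\subjclass{Primary 60B20; Secondary 60G42}
\keywords{convergence rate, semicircular law, dependent entries, martingale differences, spectral distribution}
\maketitle

\section{Introduction and the results}

Let $\bX_n=(x_{ij})_{i,j=1}^n$ be a Hermitian random matrix, whose entries may depend on $n$, and let $\bW_n=n^{-1/2}\bX_n$. The empirical spectral distribution (ESD) of a Hermitian matrix $\bA$ with eigenvalues $\lambda_1,\dots,\lambda_n$ is
\[
F^{\bA}(x)=\frac1n\sum_{i=1}^nI(\lambda_i\le x).
\]
One calls $\bW_n$ a Wigner matrix if the $x_{ij}$, $i\le j$, are independent and centered, with variance one for $i<j$. Under mild moment conditions its ESD tends to the semicircular law $F$, whose density is $(2\pi)^{-1}\sqrt{4-x^2}$ on $[-2,2]$ (see \cite{BS}). We study
\[
\De_n=\|F^{\bW_n}-F\|=\sup_x|F^{\bW_n}(x)-F(x)|.
\]

For Wigner matrices, G\"otze and Tikhomirov \cite{GT03} obtained $\De_n=O_p(n^{-1/2})$ from twelve moments, and Bai, Hu, Pan and Zhou \cite{BHPZ} from six. Local laws later gave faster rates. Cacciapuoti et al.\ \cite{CMS} reached $n^{-1}\log n$ for the counting function at a given point, for sub-Gaussian entries. G\"otze et al.\ proved $\De_n=O_p(n^{-1}\log^2n)$ for i.i.d.\ entries with $4+\de$ moments \cite{GNTT}, and $\De_n=O_p(n^{-1}\log^{12}n)$ under bounded fourth moments \cite{GNT}. Below four moments, Aggarwal \cite{Agg} proved a bulk local law with an additional error $n^{-c}$. The constant in front of $n^{-1}\log n$ was found by Claeys et al.\ \cite{CFLW} for the Gaussian unitary ensemble, and by Bourgade, Lopatto and Zeitouni \cite{BLZ} in the bulk for Wigner matrices with subexponential tails.

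For dependent entries, convergence to $F$ was proved under martingale conditions in \cite{GT06,MPP} and under exchangeability in \cite{Ch06}. Local laws are available for Curie--Weiss type ensembles \cite{FKK} and, when all moments are finite, under decay of correlations \cite{EKS}. For sample covariance matrices with independent columns, concentration of quadratic forms can replace independence within a column; see Bai and Zhou \cite{BZ} for the global law and Ma and Misiakiewicz \cite{MM} for a local law.

The purpose of this paper is to obtain sharp rates with no independence assumption. Let $\bX_k$ be the upper left $k\times k$ corner of $\bX_n$, let $\cF_k$ be the $\si$-field it generates, and put $\E_k=\E(\cdot|\cF_k)$. Set $\De_k=\|F^{k^{-1/2}\bX_k}-F\|$ and $\De_0=0$. With $\bx_k=(x_{1,k+1},\dots,x_{k,k+1})^T$, define
\[
Q_k(\bA,\tau)=\bx_k^*\bA\bx_k-\tr\bA+\tau x_{k+1,k+1},\qquad \bA\in\C^{k\times k},\ \tau\in\C.
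\]
We call $(\|\bA\|_2^2+|\tau|^2)^{1/2}$ the \emph{size} of this form, where $\|\cdot\|_2$ is the Hilbert--Schmidt norm.

\begin{theorem}\label{th1}
Let $n\ge3$ and $1\le q\le2$, and let $\bX_n$ have square integrable entries. For $0\le k<n$, let $B_k,K_k$ be $\cF_k$-measurable random variables such that every form $Q_k$ with nonrandom coefficients and size at most one satisfies, almost surely,
\begin{equation}\label{hyp}
|\E_kQ_k|\le B_k,\qquad \E_k|Q_k-\E_kQ_k|^q\le K_k.
\end{equation}
Put
\[
\Lambda=\max_{1\le m\le n}\sum_{k=0}^{m-1}\Big(\frac{B_k}{(m-k)^{1/2}}+\frac{K_k}{(m-k)^{q/2}}\Big).
\]
Then there is an absolute constant $C$ such that
\begin{equation}\label{main}
\P\Big(\max_{m\le n}m\De_m>C\ell,\ \Lambda\le\ell\Big)\le e^{-\ell}\qquad\text{for all }\ell\ge\log n,
\end{equation}
and $\E\De_n\le Cn^{-1}(\log n+\E\Lambda)$.
\end{theorem}

For the first application, list the entries column by column as $x_{11},x_{12},x_{22},x_{13},x_{23},x_{33},\dots$, and let $\E_{ij}$ be the conditional expectation given those that precede $x_{ij}$.

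\begin{theorem}\label{th2}
Fix $2<p\le4$ and $M<\infty$. Assume that, almost surely,
\begin{itemize}
\item $\E_{ij}x_{ij}=0$ for $i\le j$,
\item $\E_{ij}|x_{ij}|^2=1$ and $\E_{ij}|x_{ij}|^p\le M$ for $i<j$,
\item $\E_{jj}x_{jj}^2\le M$ for all $j$.
\end{itemize}
{\rm(i)} Let $\ell_n=n^{2-p/2}$ if $p<4$ and $\ell_n=\log n$ if $p=4$. There is $C=C(p,M)$ such that
\[
\P(n\De_n>Ct\ell_n)\le e^{-t\ell_n}\qquad\text{for all }t\ge1,\ n\ge3.
\]
{\rm(ii)} Let $p=4$. Suppose that either the entries are real $(\beta=1)$, or $\E_{ij}x_{ij}^2=0$ for all $i<j$ $(\beta=2)$. Then
\begin{equation}\label{limit}
\frac{n\De_n}{\log n}\to\frac1\pi\sqrt{\frac2\beta}\qquad\text{in probability.}
\end{equation}
\end{theorem}

The terms $B_k$ allow us to treat entries that are not martingale differences.

\begin{corollary}\label{cor}
Fix $M<\infty$ and let $N=n(n+1)/2$. Take real numbers $a_1,\dots,a_N$ with $\sum a_i=0$, $\sum a_i^2=N$ and $\sum a_i^4\le MN$, and place them on and above the diagonal of $\bX_n$ in uniformly random order. Then $\De_n=O_p(n^{-1}\log n)$.
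\end{corollary}

The next result shows that the order $\Lambda/n$ is attained for every $1<q\le2$.

\begin{theorem}\label{th3}
{\rm(i)} There are absolute constants $c,K_*>0$ with the following property. For every sequence $K=K(n)\in[K_*,\sqrt n]$ there are real symmetric matrices satisfying \eqref{hyp} with $q=2$, $B_k=0$ and $K_k=K$, such that $\P(\De_n\ge cKn^{-1}\log n)\to1$.

{\rm(ii)} For every $2<p<4$ there are Wigner matrices satisfying the assumptions of Theorem \ref{th2} with some fixed $M$, such that $\P(\De_n\ge n^{1-p/2}/10)\to1$.
\end{theorem}

\begin{remark}
The matrices of \cite{BHPZ,GNTT,GNT} satisfy the assumptions of Theorem \ref{th2} with $p=4$. The rate $n^{-1/2}$ of \cite{BHPZ} already holds for $p=3$, and this exponent cannot be lowered. The rate $n^{-1}\log n$ also holds if the columns $(x_{ij})_{i\le j}$ are independent and consist of $4$-wise independent standardized entries with bounded fourth moments, since $\E_kQ_k$ and $\E_k|Q_k|^2$ are then the same as under full independence.
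\end{remark}

\begin{remark}
Theorem \ref{th3}(i) with a large fixed $K$ shows that \eqref{limit} does not follow from \eqref{hyp} alone. Theorem \ref{th2} uses the stated order of the entries and bounds on conditional moments. We make no claim for arbitrary orders, or under unconditional moment bounds only.
\end{remark}

Section 2 contains a smoothing inequality and describes the method. Section 3 proves Theorem \ref{th1}, Section 4 proves the other results, and Section 5 collects auxiliary lemmas. We write $\|\bA\|$ for the operator norm, $\Re\bA=(\bA+\bA^*)/2$ and $\Im\bA=(\bA-\bA^*)/(2i)$. Logarithms and arguments are principal values. Constants $C$, and those implied by $O(\cdot)$, may change from line to line and are absolute unless stated otherwise.

\section{The main tool}

Let $s_G(z)=\int(x-z)^{-1}dG(x)$ and $s=s_F$. In place of the integral inequality of Bai used in \cite{BHPZ}, we use a pointwise inequality in the spirit of Pleijel \cite{Pl}.

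\begin{lemma}\label{smooth}
For every distribution function $G$ and $z=u+iv\in\C^+$,
\begin{multline*}
\Big|\pi(F(u)-G(u))-\int\arg(z-x)\,d(G-F)(x)\Big|\\
\le\pi v\Im s(z)+3v|s_G(z)-s(z)|.
\end{multline*}
\end{lemma}

\begin{proof}
Let $\vartheta=\arg(z-x)$. Then
\[
|\vartheta-\sin\vartheta\cos\vartheta-\pi I(x>u)|\le\tfrac\pi2\sin^2\vartheta.
\]
Indeed, by symmetry we may assume $\vartheta\le\pi/2$. The right side minus the left side vanishes at $0$ and $\pi/2$, and its derivative $\sin\vartheta(\pi\cos\vartheta-2\sin\vartheta)$ is first positive and then negative. Now integrate against $dG$ and $dF$, using $\sin\vartheta\cos\vartheta=-v\Re(x-z)^{-1}$ and $\sin^2\vartheta=v\Im(x-z)^{-1}$.
\end{proof}

Every $z\in\C^+$ can be written as $z=w+1/w$, where $w=-1/s(z)\in\C^+$ and $|w|>1$. Put
\[
\si=\Im s(z)=\Im w/|w|^2\in(0,1),\qquad R(w)=nv\Im s(z)=n\si^2(|w|^2-1).
\]

\begin{lemma}\label{grid}
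For $u\in[-2,2]$ and $0<R\le n/4$ there is $w\in\C^+$ with $1<|w|\le2$, $\Re(w+1/w)=u$ and $R(w)=R$.
\end{lemma}

\begin{proof}
The function $v\mapsto nv\Im s(u+iv)$ increases continuously from $0$ to $n$, so it takes the value $R$. Let $w=re^{i\vartheta}$ be the corresponding point. If $r>2$, then $|\cos\vartheta|=|u|/(r+1/r)<4/5$. This gives $R/n=(1-r^{-2})\sin^2\vartheta>1/4$, a contradiction.
\end{proof}

Define $u_0,\dots,u_n\in[-2,2]$ by $F(u_i)=i/n$. We call the corresponding points $w_0,\dots,w_n$ the \emph{$R$-grid}. By monotonicity,
\begin{equation}\label{disc}
n\De_n\le1+n\max_i|F^{\bW_n}(u_i)-F(u_i)|.
\end{equation}

For $G=F^{\bW_n}$, the integral in Lemma \ref{smooth} is the imaginary part of a centered log-determinant divided by $n$. We build this determinant one column at a time, an idea that goes back to Girko \cite{Gir}. At the same time we move $z$ so that the first order drift cancels. This is a discrete version of the method of characteristics, used for matrix diffusions by Huang and Landon \cite{HL} and von Soosten and Warzel \cite{SW}, among others. Here the size of the corner plays the role of time, so only the conditional law of the next column matters.

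\section{The proof of Theorem \ref{th1}}

Fix $L\ge1$ and $w\in\C^+$ with $1<|w|\le2$ and $R=R(w)\ge100$. For $0\le k\le n$ write
\begin{gather*}
z_k=w+\frac{k}{nw},\qquad v_k=\Im z_k,\qquad d_k=n|w|^2-k,\qquad c_k=nw^2-k,\\
h_k=nv_k=\si d_k,\qquad \rho_k=|c_k|/h_k.
\end{gather*}
Since $R=\si^2d_n$, we have $d_k\ge n-k$ and
\begin{equation}\label{scales}
100\le R/\si\le h_k\le d_k\le\min(|c_k|,4n),\qquad\sum_{k<n}h_k^{-2}\le\frac1R.
\end{equation}
The sequence $\rho_k$ is increasing, because
\begin{equation}\label{ck}
|c_k|^2=d_k^2+4nk(\Im w)^2.
\end{equation}
Next put $\bH_k=n^{-1/2}\bX_k$, $\bG_k(z)=(\bH_k-z)^{-1}$, $s_k(z)=n^{-1}\tr\bG_k(z)$, and
\begin{gather*}
\de_k=z_k+s_k(z_k)-w,\\
\cE_k=\{j\De_j\le L\text{ and }|\de_j|\le\si/8\text{ for all }j\le k\}\in\cF_k.
\end{gather*}
Thus $\de_0=0$ and $\de_n=s_n(z_n)-s(z_n)$. For $k<n$ let
\begin{gather*}
\om_k=z_{k+1}+s_k(z_{k+1}),\qquad\ep_k=Q_k\big(n^{-1}\bG_k(z_{k+1}),-n^{-1/2}\big),\\
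\chi_k=\big(\arg(\om_k+\ep_k)-\arg\om_k\big)I(\cE_k),\qquad S=\sum_{k<n}\chi_k,\\
\psi_k=B_kd_k^{-1/2}+K_kd_k^{-q/2}+d_k^{-1}.
\end{gather*}
Both $\om_k$ and $\om_k+\ep_k$ lie in $\C^+$. For a random variable $y$ we write $[y]_k=|\E_ky|+\E_k|y|^2$. Note that $[ay]_k\le a[y]_k$ for constants $0\le a\le1$.

The theorem will follow from the next lemma.

\begin{lemma}\label{key}
There are an absolute constant $C_1$ and $\cF_{k+1}$-measurable variables $\zeta_k$, vanishing off $\cE_k$, with the following properties.

{\rm(a)} $|\chi_k|+|\zeta_k|\le C$ and $[\chi_k]_k+[\zeta_k]_k\le C\psi_k$.

{\rm(b)} Let $u=\Re z_n$ and
\[
V=e^{C_1L/R}\max_{k\le n}\Big|\sum_{j<k}\frac{\rho_j}{\rho_k}\zeta_j\Big|.
\]
If $\max_{k<n}k\De_k\le L$ and $V\le R/8$, then $\cE_{n-1}$ occurs and
\[
\big|\pi n\big(F(u)-F^{\bW_n}(u)\big)-S\big|\le\pi R+C(1+L/R+V).
\]
\end{lemma}

To deduce Theorem \ref{th1}, take $L=C_0\ell$ with $C_0\ge400$, and $R=L/4$. For each $m$ with $L<m\le n$, apply the lemma to $\bX_m$, with $m$ in place of $n$, at every point of the $R$-grid. On $\{\Lambda\le\ell\}$ we have $\sum_{k<m}\psi_k\le3\ell$. The quantities $S$ and $V$ involve at most $n(n+1)^2$ sums in total, and $L/R=4$. We apply Lemma \ref{mart} with $\theta=2$ to each sum. Outside an event of probability at most $4n(n+1)^2e^{-8\ell}\le e^{-\ell}$, the inequality $\Lambda\le\ell$ then implies $|S|+V\le C\ell$ for all these $m$ and all grid points. Here $C$ does not depend on $C_0$.

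When these bounds hold, we show $m\De_m\le L$ by induction on $m$. This is trivial for $m\le L$. Suppose $m>L$ and $\max_{k<m}k\De_k\le L$. If $C_0$ is a large enough absolute constant, then $V\le R/8$, and Lemma \ref{key}(b) and \eqref{disc} give
\[
m\De_m\le1+L/4+C\ell\le L.
\]
This proves \eqref{main}. The bound on $\E\De_n$ follows by integrating $\P(n\De_n>C\ell)\le e^{-\ell}+\P(\Lambda>\ell)$ over $\ell\ge\log n$.

\subsection{Known identities and a preliminary lemma}

Let $t=k/n$, and let $\nu_t$ be the measure of mass $t$ with density $(2\pi)^{-1}\sqrt{(4t-x^2)_+}$. For nonreal $w,w'$ outside the closed unit disc, $z=w+t/w$ and $z'=w'+t/w'$, we have
\begin{equation}\label{sc}
\int\frac{d\nu_t(x)}{x-z}=-\frac tw,\qquad\int\frac{d\nu_t(x)}{(x-z)(x-z')}=\frac t{ww'-t},
\end{equation}
and, for $w\in\C^+$,
\begin{equation}\label{sclog}
\int\log(z-x)\,d\nu_t(x)=t\log w+\frac{t^2}{2w^2}.
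\end{equation}
The first identity is the rescaled formula for $s$. The other two follow by taking a divided difference and by integrating in $w$. Integration by parts gives
\begin{equation}\label{parts}
\Big|\tr f(\bH_k)-n\int f\,d\nu_t\Big|\le k\De_k\int|f'(x)|\,dx.
\end{equation}

Let $\ba=n^{-1/2}\bx_k$ and $g_k(z)=z-n^{-1/2}x_{k+1,k+1}+\ba^*\bG_k(z)\ba$, so that $g_k(z_{k+1})=\om_k+\ep_k$. For $z\in\C^+$,
\begin{equation}\label{img}
\Im g_k(z)=\Im z\,(1+\|\bG_k(z)\ba\|^2)\ge\Im z\,|g_k'(z)|.
\end{equation}
Schur's determinant formula gives
\begin{equation}\label{schur}
\tr\log(z-\bH_{k+1})-\tr\log(z-\bH_k)=\log g_k(z).
\end{equation}
The branches agree because both sides are analytic in $\C^+$ and their difference tends to zero as $z\to i\infty$. Differentiating, we get $s_{k+1}=s_k-g_k'/(ng_k)$.

Finally, put
\begin{gather*}
b_k=n^{-1}\big(1+s_k'(z_{k+1})\big),\\
\alpha_k=n^{-1}\|\Im\bG_k(z_k)\|_2+\si d_k^{-1/2},\qquad r_k=\alpha_kd_k^{-1/2}.
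\end{gather*}
If $w'$ is a second point satisfying the conditions imposed on $w$, we denote its quantities by $z_k',d_k',\cE_k'$ and so on. We call $w'$ \emph{comparable} to $w$ if all the ratios $d_k'/d_k$ and $h_k'/h_k$ lie in $[1/20,20]$.

\begin{lemma}\label{prelim}
Let $k<n$ and let $z$ lie on the segment $[z_k,z_{k+1}]$. On $\cE_k$,
\begin{gather}
\|\bG_k(z)\|_2^2\le2n^2/d_k,\qquad v_k\|\bG_k(z)^2\|_2\le2n\alpha_k,\label{p1}\\
\si/d_k\le r_k\le3/d_k,\qquad n^{-2}|s_k''(z)|+d_k^{-2}\le Cr_k/h_k,\label{p2}\\
|b_k|\le6/d_k,\qquad b_k=w^2/c_k+O(Lh_k^{-2}),\label{p3}\\
\om_k=w+\de_k+\frac{b_k}w+O\Big(\frac{r_k}{h_k}\Big),\qquad|\om_k-w|\le\min\Big(\frac14,\frac{CL}{h_k}\Big).\label{p4}
\end{gather}
If $w'$ is comparable to $w$ and $z'\in[z_k',z_{k+1}']$, then on $\cE_k\cap\cE_k'$,
\begin{equation}\label{two}
n^{-2}\tr\bG_k(z)\bG_k(z')=\frac{k/n}{nww'-k}+O(Lh_k^{-2}).
\end{equation}
The same holds with $z',w'$ replaced by their complex conjugates.
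\end{lemma}

\begin{proof}
On $\cE_k$ we have $\Im s_k(z_k)\le9\si/8$, so
\[
\|\bG_k(z_k)\|_2^2=n\Im s_k(z_k)/v_k\le9n^2/(8d_k).
\]
Since $|z-z_k|\le1/n\le v_k/100$, we have $|x-z|\ge0.99|x-z_k|$ for real $x$. Together with $\Im\bG_k(z_k)=v_k\bG_k(z_k)\bG_k(z_k)^*$, this gives \eqref{p1} and the bounds on $r_k$. The rest of \eqref{p2} follows from $|s_k''|\le2n^{-1}\|\bG_k\|_2\|\bG_k^2\|_2$ and $d_k^{-2}=\si/(d_kh_k)$.

At $(z_k,z_k')$, formula \eqref{two} follows from \eqref{sc} and \eqref{parts}, because the derivative of $(x-z_k)^{-1}(x-z_k')^{-1}$ has $L^1$ norm $O(v_k^{-2})$. By the resolvent identity and \eqref{p1}, moving to $(z,z')$ changes the left side by $O(h_k^{-1}d_k^{-1})$. The conjugate case is the same.

Taking $w'=w$ in \eqref{two} gives the expansion of $b_k$. By \eqref{p1}, $|1+s_k'(z)|/n\le6/d_k$. This bounds $b_k$ and gives $|\om_k-w-\de_k|\le6/d_k$. Also $|\de_k|\le\min(1/8,\pi L/h_k)$ on $\cE_k$, by \eqref{parts}. Now \eqref{p4} follows from Taylor's formula and \eqref{p2}.
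\end{proof}

\subsection{The proof of Lemma \ref{key}}

We work on $\cE_k$, where $|\om_k|\ge3/4$. Define
\[
y_k=v_k\Big(\frac{g_k'(z_{k+1})}{g_k(z_{k+1})}-\frac{nb_k}{\om_k}\Big)=\frac{\hat\ep_k}{\om_k+\ep_k},
\]
where
\[
\hat\ep_k=Q_k\big(v_kn^{-1}\bG_k(z_{k+1})^2,0\big)-\frac{h_kb_k}{\om_k}\ep_k.
\]
By \eqref{img} and $|h_kb_k|\le6\si$, we have $|y_k|\le C$. By \eqref{p1}, $\ep_k$ is a form of size at most $Cd_k^{-1/2}$, and $\hat\ep_k$ is a form of size at most $C\alpha_k\le Cd_k^{-1/2}$.

Let $\phi(x)=\min(x,x^2)$. The identity
\begin{equation}\label{quot}
y_k=\hat\ep_k/\om_k-y_k\ep_k/\om_k
\end{equation}
shows first that $|y_k|\le C\min(1,|\ep_k|+|\hat\ep_k|)$, and then that
\[
|y_k-\hat\ep_k/\om_k|+|y_k|^2\le C\phi(|\ep_k|)+C\phi(|\hat\ep_k|).
\]
Using Taylor's formula when $|\ep_k|\le1/4$, and $|\chi_k|\le\pi$ otherwise, we also get
\begin{equation}\label{chi1}
|\chi_k-\Im(\ep_k/\om_k)|+\chi_k^2\le C\phi(|\ep_k|).
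\end{equation}
Lemma \ref{trunc} therefore yields $[y_k]_k+[\chi_k]_k\le C\psi_k$.

We next derive a recursion for $\de_k$. Since $s_{k+1}=s_k-g_k'/(ng_k)$, we have $w+\de_{k+1}=\om_k-b_k/\om_k-y_k/h_k$. By \eqref{p2}--\eqref{p4},
\begin{align*}
\de_{k+1}&=\de_k+\frac{b_k(\om_k-w)}{w\om_k}-\frac{y_k+O(r_k)}{h_k}\\
&=\Big(1+\frac{b_k}{w\om_k}\Big)\de_k-\frac{y_k+O(r_k)}{h_k},
\end{align*}
and $b_k/(w\om_k)=1/c_k+O(Lh_k^{-2})$. All the $O$-terms are $\cF_k$-measurable. Multiply by $c_{k+1}$ and use $c_{k+1}(1+1/c_k)=c_k(1-c_k^{-2})$. We obtain
\begin{equation}\label{rec}
c_{k+1}\de_{k+1}=\big(1+O(Lh_k^{-2})\big)c_k\de_k+\rho_k\zeta_k,
\end{equation}
where, with the same term $O(r_k)$ as above,
\begin{equation}\label{zeta}
\zeta_k=-\frac{c_{k+1}}{|c_k|}\big(y_k+O(r_k)\big)I(\cE_k).
\end{equation}
Since $r_k\le3/d_k$, part (a) is proved.

Now assume the conditions of (b). If $\cE_{k-1}$ occurs, we sum \eqref{rec} and use the monotonicity of $\rho$ to get
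\[
h_m|\de_m|\le e^{-C_1L/R}V+\sum_{j<m}CLh_j^{-2}\cdot h_j|\de_j|\qquad(m\le k).
\]
Let $C_1$ be the constant $C$ in this display. The discrete Gronwall inequality and \eqref{scales} give $h_k|\de_k|\le V$. Hence $|\de_k|\le R/(8h_k)\le\si/8$. Starting from $\cE_0$, induction shows that $\cE_{n-1}$ occurs and that
\begin{equation}\label{debound}
h_n|\de_n|\le V,\qquad\sum_{k<n}|\de_k|^2\le V^2/R\le V.
\end{equation}

It remains to follow the log-determinant. Put
\[
\Phi_k=\tr\log(z_k-\bH_k)-k\log w-\frac{k^2}{2nw^2},\qquad\Phi_0=0.
\]
Since $s_k(z_k)=\de_k-k/(nw)$, Taylor's formula and \eqref{p2} give
\begin{multline*}
\tr\log(z_{k+1}-\bH_k)-\tr\log(z_k-\bH_k)=-n\int_{z_k}^{z_{k+1}}s_k(z)\,dz\\
=\frac k{nw^2}-\frac{\de_k}w-\frac{s_k'(z_{k+1})}{2nw^2}+O(h_k^{-2}).
\end{multline*}
By \eqref{p4},
\[
\log\om_k-\log w=\de_k/w+b_k/w^2+O(|\de_k|^2+h_k^{-2}).
\]
We combine these with \eqref{schur} and \eqref{p3}. The terms linear in $\de_k$ cancel, leaving
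\[
\Phi_{k+1}-\Phi_k=\log(\om_k+\ep_k)-\log\om_k+\frac1{2c_k}+O(|\de_k|^2+Lh_k^{-2}).
\]
Comparison with an integral shows that
\begin{equation}\label{sumc}
\sum_{k<n}\frac1{c_k}=-\log(1-w^{-2})+O(1).
\end{equation}
This sum has bounded imaginary part, and its real part is bounded below. Thus $\Im\Phi_n=S+O(1+L/R+V)$, by \eqref{scales} and \eqref{debound}. On the other hand, $\Im\Phi_n=n\int\arg(z_n-x)\,d(F^{\bW_n}-F)(x)$ by \eqref{sclog}. Lemma \ref{smooth} gives
\[
\big|\pi n(F(u)-F^{\bW_n}(u))-\Im\Phi_n\big|\le\pi R+3h_n|\de_n|\le\pi R+3V,
\]
and (b) follows. \qed

\section{The proofs of the other results}

\subsection{The proof of Theorem \ref{th2}}

In this subsection constants may depend on $p$ and $M$. By Lemma \ref{forms}(a) and H\"older's inequality, \eqref{hyp} holds with $q=p/2$, $B_k=0$ and $K_k=Cn^{1-q/2}$. Hence $\Lambda+\log n\le C\ell_n$, and (i) follows from \eqref{main}.

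For (ii), fix $\ga\in(0,1)$. From now on constants may also depend on $\ga$, and $n$ is large. We enlarge $M$ so that the Gaussian ensembles also satisfy the assumptions. By \eqref{main} we can choose $L=C\log n$ with $\P(\max_kk\De_k>L)\le n^{-8}$. Take $R=\ga\log n$, let $w$ be a point of the $R$-grid, and put
\[
e_k=n^{-1}+Lh_k^{-2},\qquad f_k=(e_k/d_k)^{1/2}.
\]
Since $L/R\le C$ and $h_k^2\ge Rd_k$, we have $e_k\le C/d_k$ and $\sum_{k<n}e_k\le C$. Therefore
\begin{equation}\label{fk}
e_k+d_k^{-3/2}\le Cf_k,\qquad\sum_{k<n}f_k\le C\sqrt{\log n}.
\end{equation}

\emph{Step 1: the diagonal of the resolvent.} Let $T_k=\sum_j|\bG_k(z_k)_{jj}|^2$. We claim that, for a suitable $C_2$, with probability at least $1-n^{-8}$,
\begin{equation}\label{diag}
T_kI(\cE_k)\le C_2n^2e_k\qquad\text{for all }k<n.
\end{equation}
Work on $\cE_k$, and write $\bG=\bG_k(z_{k+1})$ and $\bG^0=\bG_k(z_k)$. Let $\bD$ be the diagonal matrix with entries $\overline{G^0_{jj}}$, so that $\|\bD\|\le1/v_k$. The upper left $k\times k$ block of $\bG_{k+1}(z_{k+1})$ is $\bG^0+\bU$, where
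\[
\bU=\frac{\bG\bG^0}{nw}-\frac{\bG\ba\ba^*\bG}{\om_k+\ep_k}.
\]
Consequently,
\[
T_{k+1}-T_k=2\Re\tr\bD\bU+\sum_j|U_{jj}|^2+|\om_k+\ep_k|^{-2}.
\]
By \eqref{img} and \eqref{p1}, $\sum_j|U_{jj}|\le C/v_k$. Put $J_k=I(|\ep_k|>1/4)$, and note that $\E_kJ_k\le C/d_k$. We treat the three terms in turn.

For the first term let $\kappa=v_k^2n^{-1}\tr\bD\bG^2$, so that $|\kappa|\le2\si$. The resolvent identity gives
\begin{gather*}
v_k^2\tr\bD\bU=\kappa(w^{-1}-\om_k^{-1})+O(d_k^{-1})+\tilde y_k,\\
\tilde y_k=\frac{\kappa\ep_k/\om_k-Q_k(v_k^2n^{-1}\bG\bD\bG,0)}{\om_k+\ep_k}.
\end{gather*}
Every term of the first identity other than $\tilde y_k$ is bounded, so $\tilde y_k$ is bounded too. Its numerator is a form of size at most $Cd_k^{-1/2}$. The argument based on \eqref{quot} therefore gives $[\tilde y_k]_k\le C/d_k$. Also $\kappa(w^{-1}-\om_k^{-1})=O(L/d_k)$, by \eqref{p4}.

For the second term, $v_k^2\sum_j|U_{jj}|^2$ is bounded. Splitting according to $J_k$ and using Lemma \ref{forms}(b), we see that its conditional mean is at most
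\[
C\E_kJ_k+Cv_k^2n^{-2}\Big(\|\bG\bG^0\|_2^2+\sum_j(\bG\bG^*)_{jj}^2\Big)\le C/d_k.
\]
The third term is at most $4+2v_k^{-2}J_k$.

Altogether, on $\cE_k$ we have $T_{k+1}-T_k\le4+v_k^{-2}(CL/d_k+Y_k)$, where $|Y_k|\le C$ and $[Y_k]_k\le C/d_k$. Set $Y_k=0$ off $\cE_k$. Summing, we obtain on $\cE_k$
\[
v_k^2T_k\le4nv_k^2+CL\sum_{j<k}\frac{d_k^2}{d_j^3}+\sum_{j<k}\frac{d_k^2}{d_j^2}Y_j.
\]
The first sum is at most one. By Lemma \ref{mart}, the second is at most $C\log n$ for all $k$, with probability at least $1-n^{-8}$. This proves \eqref{diag}.

Let $\cG_k=\cE_k\cap\{T_k\le C_2n^2e_k\}\in\cF_k$. Split $\ep_k=\ep_k^o+\ep_k^d$ as in Lemma \ref{forms}. Since $n^{-2}\|\bG-\bG^0\|_2^2\le Ce_k$, on $\cG_k$ we have
\begin{equation}\label{od}
\E_k|\ep_k^o|^4\le Cd_k^{-2},\qquad\E_k|\ep_k^d|^2\le Ce_k.
\end{equation}
It follows that, on $\cG_k$,
\begin{equation}\label{third}
\E_k\min(|\ep_k|^2,|\ep_k|^3)\le C\E_k\big(|\ep_k^o|^3+|\ep_k^d|^2\big)\le Cf_k.
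\end{equation}

\emph{Step 2: reduction to the sums $S$.} By \eqref{quot} and $|y_k|\le C(|\hat\ep_k|+J_k)$,
\[
|y_k-\hat\ep_k/\om_k|+|y_k|^2\le C\big(|\hat\ep_k\ep_k|+|\hat\ep_k|^2+|\ep_k|J_k\big).
\]
Hence \eqref{zeta} and \eqref{third} give $[\zeta_k]_k\le C(r_k+f_k)$ on $\cG_k$. Moreover $|c_k-d_k|=2n|w|\Im w\le16n\si$, and \eqref{two} gives
\[
n^{-2}\|\Im\bG_k(z_k)\|_2^2=\frac k{2n}\Big(\frac1{d_k}-\Re\frac1{c_k}\Big)+O(e_k)\le C\Big(\frac{n\si}{d_k^2}+e_k\Big).
\]
Thus, on $\cG_k$,
\[
[\zeta_k]_k\le C\min\big(d_k^{-1},(n\si)^{1/2}d_k^{-3/2}\big)+Cf_k.
\]
The sum of $(n\si)^{1/2}d_j^{-3/2}$ over the indices with $d_j>n\si$ is bounded. If $d_j\le n\si$, then $|c_j|\le17n\si$, while \eqref{ck} gives $|c_k|\ge n\si/2$ for every $k$. For these $j$ we therefore have $\rho_j/\rho_k\le34d_k/d_j$, and $\sum_{j<k}d_k/d_j^2\le1$. Recall that $\zeta_j=0$ off $\cE_j$. Whenever \eqref{diag} holds, we conclude that
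\[
\sum_{j<k}\frac{\rho_j}{\rho_k}[\zeta_j]_j\le C\sqrt{\log n}\qquad\text{for all }k\le n.
\]
Lemma \ref{mart}, with a large fixed $\theta$, now gives $\P(V>\ga'\log n)=O(n^{-8})$ for every fixed $\ga'>0$.

Write $S_i$ for the sum $S$ at the grid point $w_i$. By Lemma \ref{key}(b) and a union bound, there is an event $\Omega$ of probability $1-O(n^{-7})$ on which all the $\cG_k$ occur at all grid points, and
\begin{equation}\label{red}
\max_{0\le i\le n}\big|\pi n(F(u_i)-F^{\bW_n}(u_i))-S_i\big|\le4\ga\log n.
\end{equation}

\emph{Step 3: the moments of $\chi_k$.} Let $w,w'$ be comparable grid points, possibly equal, and work on $\cG_k\cap\cG_k'$. Put $\xi=\ep_k/\om_k$ and $\xi'=\ep_k'/\om_k'$. By Lemma \ref{forms}(c), \eqref{od} and the Cauchy--Schwarz inequality,
\[
\E_k\ep_k\ep_k'=\frac2{\beta n^2}\tr\bG_k(z_{k+1})\bG_k(z_{k+1}')+O(f_k),
\]
and similarly for $\E_k\ep_k\overline{\ep_k'}$. Here we used that resolvents of real symmetric matrices are symmetric. Now apply \eqref{p4}, \eqref{two} and the identity
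\[
\frac{k/n}{ww'(nww'-k)}=\frac1{nww'-k}-\frac1{nww'}.
\]
We obtain
\[
\E_k\xi\xi'=\frac{2/\beta}{nww'-k}+O(f_k),\qquad\E_k\xi\overline{\xi'}=\frac{2/\beta}{nw\overline{w'}-k}+O(f_k).
\]
As in \eqref{chi1}, $\chi_k=\Im(\xi-\xi^2/2)+O(\min(|\xi|^2,|\xi|^3))$. With $x=\max(|\xi|,|\xi'|)$, \eqref{chi1} also gives
\[
|\chi_k\chi_k'-\Im\xi\,\Im\xi'|+|\chi_k|^3\le C\min(x^2,x^3).
\]
Since $\E_k\xi=0$, \eqref{third} yields
\begin{equation}\label{moments}
\begin{gathered}
\E_k\chi_k=-\frac1\beta\Im\frac1{c_k}+O(f_k),\qquad\E_k|\chi_k|^3\le Cf_k,\\
\E_k\chi_k\chi_k'=\frac1\beta\Re\Big(\frac1{nw\overline{w'}-k}-\frac1{nww'-k}\Big)+O(f_k).
\end{gathered}
\end{equation}

\emph{Step 4: the upper bound.} Let $a=\sqrt{2/\beta}$ and $\theta=\pm\sqrt{2\beta}$. Since $|\chi_k|\le\pi$, it follows from \eqref{moments}, \eqref{sumc} and \eqref{fk} that on $\Omega$
\[
\sum_{k<n}\log\E_ke^{\theta\chi_k}\le\frac{\theta^2}{2\beta}\sum_{k<n}\frac1{d_k}+C\sqrt{\log n}\le\log n+C\sqrt{\log n}.
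\]
The variable $\exp(\theta S-\sum_k\log\E_ke^{\theta\chi_k})$ has mean one, and $|\theta|a=2$. Hence, uniformly in $i$,
\[
\P\big(\{|S_i|>(a+\ga)\log n\}\cap\Omega\big)\le n^{-1-|\theta|\ga+o(1)}.
\]
A union bound, \eqref{red} and \eqref{disc} give $\P(\pi n\De_n\le(a+6\ga)\log n)\to1$.

\emph{Step 5: the lower bound.} We compare with the Gaussian ensemble of the same $\beta$. For this we apply Lindeberg's method to a smooth maximum, as in \cite{Ch05,CCK}.

Let $\mathcal I=\{i:|u_i|\le1\}$. At these grid points $\si\ge\sqrt3/4$ and $d_k=n-k+R/\si^2$. They are therefore pairwise comparable, and their sequences $f_k$ agree up to constant factors. Regard $\chi_k$ and $S$ as vectors indexed by $\mathcal I$, and let $\chi_k^G$ and $S^G$ be the same vectors for the Gaussian ensemble.

Take independent vectors $\hat\chi_k$, independent of both matrices, with $\hat\chi_k$ distributed as $\chi_k^G$. Put $\hat S=\sum_k\hat\chi_k$. Since $\P(\Omega^c)=O(n^{-7})$ in the Gaussian case too, and $n^{-1}\le Cf_k$, the unconditional moments of $\hat\chi_k$ satisfy \eqref{moments}.

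Let $\varphi$ be a smooth nondecreasing function, equal to $0$ on $(-\infty,a-6\ga]$ and to $1$ on $[a-5\ga,\infty)$. Define
\[
\mathcal M(y)=\ga\log\sum_{i\in\mathcal I}e^{y_i/\ga},\qquad\Theta(y)=\varphi\big(\mathcal M(y)/\log n\big).
\]
Then $\max y_i\le\mathcal M(y)\le\max y_i+\ga\log n$. The weights $p_i=\partial_i\mathcal M$ are positive and sum to one. They satisfy $\partial_jp_i=\ga^{-1}p_i(I(i=j)-p_j)$, and $p_i(y+x)\le e^{2\pi/\ga}p_i(y)$ if $\|x\|_\infty\le\pi$. It follows that
\[
\sum_{i_1,\dots,i_m}\ \sup_{\|x\|_\infty\le\pi}|\partial_{i_1}\cdots\partial_{i_m}\Theta(y+x)|\le\frac C{\log n},\qquad m=1,2,3.
\]
With $Z_k=\sum_{j<k}\chi_j+\sum_{j>k}\hat\chi_j$, we have
\[
\E\Theta(S)-\E\Theta(\hat S)=\sum_{k<n}\E\big(\Theta(Z_k+\chi_k)-\Theta(Z_k+\hat\chi_k)\big).
\]
In the $k$-th term, condition on $\cF_k$ and $(\hat\chi_j)_{j>k}$, and expand to second order around $Z_k$. If $\cG_k$ occurs at all points of $\mathcal I$, then \eqref{moments} and H\"older's inequality bound the conditional expectation by $Cf_k/\log n$. The complementary event has probability $O(n^{-7})$. By \eqref{fk}, $\E\Theta(S)-\E\Theta(\hat S)\to0$. The same argument applies to $S^G$, so $\E\Theta(S)-\E\Theta(S^G)\to0$.

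If $u_i\le u<u_{i+1}$, then $F(u)-F^{\bW_n}(u)\le F(u_i)-F^{\bW_n}(u_i)+1/n$. Lemma \ref{gauss} and \eqref{red} thus give $\P(\max_{\mathcal I}S_i^G\ge(a-5\ga)\log n)\to1$. Hence $\E\Theta(S^G)\to1$, and so $\E\Theta(S)\to1$. With probability tending to one we then have $\max_{\mathcal I}S_i\ge(a-7\ga)\log n$ and, by \eqref{red}, $\pi n\De_n\ge(a-11\ga)\log n$. Since $\ga$ is arbitrary, \eqref{limit} follows. \qed

\subsection{The proof of Corollary \ref{cor}}

Let $n\ge4$ and $k<n$. The number of $a_i$ not used in $\bX_k$ is
\[
N_k=(n-k)(n+k+1)/2\ge\max\big(n,n(n-k)/2\big).
\]
Let $\mu_{m,k}$ be the average of their $m$-th powers. This is a martingale in $k$. Put $Z_k=\sqrt n(|\mu_{1,k}|+|\mu_{2,k}-1|)$ and $\kappa_k=1+\mu_{4,k}$.

Given $\cF_k$, the variables $y_j=x_{j,k+1}-\mu_{1,k}$, $j\le k+1$, are the first terms of a random ordering of $N_k$ numbers with sum zero. Therefore
\begin{gather*}
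\E_ky_1y_2=-\frac{\E_ky_1^2}{N_k-1},\qquad\operatorname{Cov}_k(y_1^2,y_2^2)=-\frac{\operatorname{Var}_k(y_1^2)}{N_k-1},\\
\E_ky_1^2y_2y_3=-\frac{\E_ky_1^2y_2(y_1+y_2)}{N_k-2},\qquad\E_ky_1y_2y_3y_4=-\frac{3\E_ky_1^2y_2y_3}{N_k-3},
\end{gather*}
and $\E_ky_1^4\le16\kappa_k$. Consider the conditional covariance matrices of $(y_j)_{j\le k+1}$ and $(y_j^2)_{j\le k}$, and the conditional second moment matrix of $(y_iy_j)_{i<j\le k}$. Since $N_k\ge n$, their absolute row sums, and hence their norms, are at most $C\kappa_k$.

Now expand $Q_k$ in the $y_j$. If its size is at most one, its linear part has coefficient vector of length at most $1+2Z_k$. Also $|\tr\bA|\le\sqrt n$ and $|\sum_{i\ne j}A_{ij}|\le n$. So \eqref{hyp} holds with $q=2$ and
\[
B_k=Z_k+Z_k^2+\frac{C\kappa_k}{n-k},\qquad K_k=C\kappa_k(1+Z_k^2).
\]
Let $Z_h^*=\max_{k\le n-h}Z_k$ and $\kappa^*=\max_k\kappa_k$. Doob's inequalities and the variance formula for sampling without replacement give $\kappa^*=O_p(1)$ and
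\[
\E(Z_h^*)^2\le8n(1+M)/N_{n-h}\le16(1+M)/h.
\]
Split the range of $k$ into blocks $h\le n-k<2h$, where $h\le n$ is a power of two. For every $m$, the sum of $(m-k)^{-1/2}$ over the $k<m$ in such a block is at most $2\sqrt h$. Hence
\[
\Lambda\le2(1+Z_1^*)\sum_h\sqrt h\,Z_h^*+C\kappa^*(1+Z_1^*)^2\log n=O_p(\log n),
\]
and \eqref{main} gives the result. \qed

\subsection{The proof of Theorem \ref{th3}}

(i) Let $K\ge16$, let $n$ be large, and put $R=K\log n/1000$. Let $w=i(1-R/n)^{-1/2}$, which is the point of Lemma \ref{grid} for $u=0$. Put $\mathcal K=\{k:n^{2/3}\le n-k\le n^{5/6}\}$.

We construct $\bX_n$ recursively, with zero diagonal. Given $\bX_k$, write $\bG=\bG_k(z_{k+1})$ and set
\[
\bP_k=\frac{\sqrt K}{2\|\bG\|_2}(\Re\bG+\Im\bG)
\]
if $k\in\mathcal K$ and this matrix has norm at most one. Otherwise set $\bP_k=0$. Choose measurably a real orthonormal eigenbasis $\mathbf u_j$ of $\bX_k$, and write $\bP_k\mathbf u_j=p_j\mathbf u_j$. With new independent uniform signs $\iota_0,\dots,\iota_k$, let
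\[
\bx_k=\sum_{j=1}^k\iota_j(1+\iota_0p_j)^{1/2}\mathbf u_j.
\]
Computing in this basis, we find $\E_kQ_k=0$ and
\[
\E_k|Q_k(\bA,\tau)|^2\le(\|\bP_k\|_2^2+8)\|\bA\|_2^2\le K\|\bA\|_2^2.
\]
So \eqref{hyp} holds as required. By \eqref{main}, we can take $L=CK\log n$ with $\P(\max_kk\De_k\le L)\to1$. The ratio $L/R$ is then an absolute constant.

Here $|c_k|=n|w|^2+k$ is increasing, so $\rho_j/\rho_k\le d_k/d_j$ for $j<k$. Hence $\sum_{j<k}(\rho_j/\rho_k)\psi_j\le K+1$. By Lemma \ref{mart}, $V\le C(K+\log n)$ with probability tending to one. This is an arbitrarily small multiple of $R$ when $K_*$ and $n$ are large. By Lemma \ref{key}, with probability tending to one, $\cE_{n-1}$ occurs and
\begin{equation}\label{low}
\pi n\De_n\ge S-4R.
\end{equation}

By construction $\ep_k=\iota_0n^{-1}\tr\bP_k\bG$, so $\chi_k=0$ for $k\notin\mathcal K$. Uniformly in $k\in\mathcal K$, we have $d_k\sim h_k\sim n-k$ and $L=o(d_k)$. On $\cE_k$, Lemma \ref{prelim} therefore gives
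\[
\om_k=i+o(1),\qquad\|\bG\|_2^2\sim n^2/d_k,\qquad\tr\bG^2=o(n^2/d_k).
\]
In particular, the matrix in the definition of $\bP_k$ has norm $O(\sqrt{K/d_k})=o(1)$. Since $\Re\bG+\Im\bG=\frac{1+i}2\bG^*+\frac{1-i}2\bG$, we get
\[
\ep_k=\iota_0\frac{1+i+o(1)}4\sqrt{\frac K{d_k}},\qquad\E_k\chi_k=\frac12\Im\log\Big(1-\frac{\ep_k^2}{\om_k^2}\Big)\sim\frac K{16d_k}.
\]
Thus $\sum_k\E_k\chi_k\sim K\log n/96$ on $\cE_{n-1}$. The martingale $\sum_k(\chi_k-\E_k\chi_k)$ has variance $O(K\log n)$. By Chebyshev's inequality and \eqref{low}, $\P(\pi n\De_n\ge K\log n/200)\to1$.

(ii) Let $\de=n^{1-p/2}$. Put $x_{jj}=0$ and $x_{ij}=\sqrt{1-\de}\,\iota_{ij}+y_{ij}$ for $i<j$, with all variables independent. Here the $\iota_{ij}$ are uniform signs, and $y_{ij}$ takes each of the values $\pm10\sqrt n$ with probability $\de/(200n)$ and is zero otherwise. Then $\E x_{ij}^2=1$ and $\E|y_{ij}|^p=10^{p-2}$.

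With probability tending to one, the symmetric matrix $(y_{ij})$ has at most $\de n/50$ nonzero entries. By the rank inequality \cite[Theorem A.43]{BS}, removing it changes the ESD by at most $\de/50$. By Theorem \ref{th2}(i), the remaining ESD is within $O_p(n^{-1}\log n)=o_p(\de)$ of $F(x/\sqrt{1-\de})$. Finally, $F(1/\sqrt{1-\de})-F(1)\ge\de/8$ for large $n$, and $1/8-1/50>1/10$. \qed

\section{Basic lemmas}

\begin{lemma}\label{trunc}
Assume \eqref{hyp}, and let $\phi(x)=\min(x,x^2)$. If $Q=Q_k(\bA,\tau)$ has $\cF_k$-measurable coefficients and size at most $a$, then
\[
|\E_kQ|+\E_k\phi(|Q|)\le5(B_ka+K_ka^q).
\]
\end{lemma}

\begin{proof}
Use a regular conditional distribution. Almost surely, \eqref{hyp} holds on a countable dense set of coefficients, and hence for all coefficients of size at most one, by continuity and Fatou's lemma. It therefore applies to $Q/a$. Now write $Q=\E_kQ+(Q-\E_kQ)$ and use $\phi(x+y)\le4\phi(x)+4\phi(y)\le4x+4y^q$.
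\end{proof}

\begin{lemma}\label{mart}
Let $y_k$ be finitely many complex $\cF_{k+1}$-measurable variables with $|y_k|\le b$. For all $\theta,x,\Psi>0$,
\[
\P\Big(\Big|\sum y_k\Big|\ge x,\ \sum[y_k]_k\le\Psi\Big)\le4\exp\Big(-\frac{\theta x}2+(\theta+\theta^2e^{\theta b})\Psi\Big).
\]
\end{lemma}

\begin{proof}
This is the usual exponential supermartingale argument. Let $A=\theta+\theta^2e^{\theta b}$. By Taylor's formula, $\E_ke^{\theta\Re y_k}\le1+A[y_k]_k$. Hence $\exp(\theta\sum\Re y_k-A\sum[y_k]_k)$ has mean at most one. Apply Markov's inequality, and repeat with $-y_k$ and $\pm iy_k$.
\end{proof}

\begin{lemma}\label{forms}
Under the assumptions of Theorem \ref{th2}, write $x_j=x_{j,k+1}$ and $Q_k(\bA,\tau)=Q^o(\bA)+Q^d$, where $Q^o(\bA)=\sum_{i\ne j}A_{ij}\bar x_ix_j$. The following hold for $\cF_k$-measurable coefficients, with $C=C(p,M)$.

{\rm(a)} Both parts have conditional mean zero, and
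\[
\E_k|Q^o(\bA)|^2\le C\|\bA\|_2^2,\qquad\E_k|Q^d|^{p/2}\le C\Big(\sum_j|A_{jj}|^{p/2}+|\tau|^{p/2}\Big).
\]

{\rm(b)} If $p=4$, then $\E_k|\sum_{j\le k}t_jx_j|^4\le C(\sum|t_j|^2)^2$ and $\E_k|Q^o(\bA)|^4\le C\|\bA\|_2^4$.

{\rm(c)} In the setting of Theorem \ref{th2}(ii), with $\bA,\bA'$ symmetric if $\beta=1$,
\[
\E_kQ^o(\bA)Q^o(\bA')=\frac2\beta\sum_{i\ne j}A_{ij}A'_{ji}.
\]
\end{lemma}

\begin{proof}
The part $Q^d$ is the sum of the martingale differences $A_{jj}(|x_j|^2-1)$ and $\tau x_{k+1}$. The part $Q^o(\bA)$ is the sum of the martingale differences
\[
m_j=x_j\sum_{i<j}A_{ij}\bar x_i+\bar x_j\sum_{i<j}A_{ji}x_i.
\]
Use orthogonality, first in $j$ and then in $i$, and the values of the conditional second moments. This gives (c) and the first bound in (a).

For any martingale differences $\xi_j$, Burkholder's inequality \cite{Bur} states that $\E|\sum\xi_j|^r\le C_r\E(\sum|\xi_j|^2)^{r/2}$ for $r>1$. For $r=p/2\le2$, the right side is at most $C_r\sum\E|\xi_j|^r$, which bounds $Q^d$. For $r=4$, Minkowski's inequality gives $\|\sum\xi_j\|_{L^4}^2\le C\sum\|\xi_j\|_{L^4}^2$. Applied to $t_jx_j$, this is the first bound in (b). That bound and the conditional fourth moment assumption give $(\E_k|m_j|^4)^{1/2}\le C\sum_{i<j}(|A_{ij}|^2+|A_{ji}|^2)$. A second application, to the $m_j$, finishes the proof.
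\end{proof}

\begin{lemma}[A special case of Theorem 1.2 of \cite{BLZ}]\label{gauss}
Let $\bW_n$ be the Gaussian orthogonal $(\beta=1)$ or unitary $(\beta=2)$ ensemble, with $\E|x_{ij}|^2=1$ for $i<j$. Then
\[
\frac{\pi n}{\log n}\sup_{|u|<1/2}\big(F(u)-F^{\bW_n}(u)\big)\to\sqrt{\frac2\beta}\qquad\text{in probability.}
\]
\end{lemma}

This last result is used only for the lower bound in \eqref{limit}.

\end{document}
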